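# The Nyström Method Simulates Random Fourier Features: A Distribution-Free Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features and the Nyström method are usually compared through upper bounds, which cannot say which method wins on a given problem. We compare their function spaces directly, for the Gaussian kernel. In every dimension, for every data distribution and all bounded labels, $\mathrm{poly}(m/\varepsilon)$ uniformly sampled landmarks give a clipped predictor that matches, up to $\varepsilon$, the expected squared risk of the best predictor on $m$ random features $\cos(u^\top x+b)$. We assume no eigengap, no smoothness, and no bound on the data or the weights. The converse fails for every overhead, and an overhead of $m^{3/2-o(1)}$ can be necessary. The random phase $b$ is essential, since sine–cosine pairs can beat the Nyström method by an arbitrary factor. The proof rests on a dimension-free rigidity theorem: if a small fraction of the Fourier features lies near a low-dimensional subspace, then the whole kernel matrix has low rank at essentially the same precision.

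## 1 Introduction

Large-scale kernel learning replaces the reproducing kernel Hilbert space by a small random subspace. Random Fourier features [14] span this subspace by cosines drawn independently of the data. The Nyström method [22] spans it by kernel functions centered at sampled examples, called landmarks.

Yang, Li, Mahdavi, Jin and Zhou [23] asked which construction should be preferred. They improved the error bound for the Nyström method under a large eigengap, and found it superior in all their experiments. Their analysis leaves open whether Fourier features can solve problems that are out of reach for the Nyström method.

Later work bounds the number of landmarks [2, 16] or features [1, 3, 17] needed to match the full kernel machine at a given regularization level. In one dimension, suitably sampled Fourier features nearly match adaptive Nyström approximations [6]. These results do not limit what a given number of features can fit. Such limits are known under hypercontractivity or concentration assumptions on the features [4, 10], which need not hold for Fourier features on general data.

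The obstacle is the size of the weights. If the Fourier predictor has weights at most $B$, its average over the features has kernel norm at most $mB$, and a number of landmarks polynomial in $mB$ suffices. For the Gaussian kernel, however, $B$ can be enormous. On a domain with Lebesgue measure, kernel norms polynomial in the accuracy reach only infinitely smooth targets [20]. High-accuracy approximation by random features is also of interest in scientific computing [11]. To our knowledge, no comparison independent of both $B$ and the distribution was available.

**Contributions** We prove such a comparison (Theorem 1). We also show that the Nyström method can be arbitrarily better, that Fourier features can be polynomially better, and that the two common versions of Fourier features behave differently (Theorem 2). The main tool is Theorem 4. It implies that Fourier features can use large weights only when the spectrum of the kernel is correspondingly small.

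## 2 A Common Framework for the Two Methods

Let $(x,y)$ have an arbitrary distribution on $\mathbb R^d\times[-1,1]$, and let $P$ be the law of $x$. After rescaling the data, the kernel is $\kappa(x,x')=\exp(-|x-x'|^2/2)$. We write $\mathcal H_\kappa$ for its Hilbert space, $\kappa_x=\kappa(x,\cdot)$, and $\gamma=\mathcal N(0,I_d)$. The norm of $L^2(P)$ is $\|\cdot\|_P$, and $e_u(x)=e^{iu^\top x}$.

**Random Fourier Features** Draw $u_j\sim\gamma$ and $b_j$ uniform on $[0,2\pi)$, all independently, and let $\omega=(u_j,b_j)_{j\le m}$. The random-phase and paired versions of the method use the spaces

$$\mathcal H^f_m=\mathrm{span}\{\cos(u_j^\top x+b_j)\}_{j\le m},\qquad \mathcal H^p_m=\mathrm{span}\{\cos(u_j^\top x),\sin(u_j^\top x)\}_{j\le m}.$$

Both appear in [14], and [23] describes the paired one.

**The Nyström Method** Draw $\hat x_1,\dots,\hat x_M$ independently from $P$, and let

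$$\mathcal H^n_M=\mathrm{span}\{\kappa_{\hat x_1},\dots,\kappa_{\hat x_M}\}.$$

For approximating the kernel matrix, the comparison is simple. Let $P$ be uniform on $N$ points with kernel matrix $K$. Let $\widehat K_M$ be its Nyström approximation, and let $K^f_m,K^p_m$ be the usual unbiased Fourier estimates. The next proposition combines a discrepancy bound of the type used in [7] with the variance formulas of [21].

**Proposition 1** *For every data set and every $m$,*

$$\mathrm E\|K-\widehat K_m\|_F^2\le \mathrm E\|K-K^f_m\|_F^2,\qquad \mathrm E\|K-\widehat K_{2m+1}\|_F^2\le \mathrm E\|K-K^p_m\|_F^2 .$$

*Proof.* Given vectors $\psi_1,\dots,\psi_N$, let $L=N^{-1}\sum_i\psi_i\otimes\psi_i$, and let $\widehat L$ be the same average over $M$ random draws. Let $Q$ project onto the orthogonal complement of the draws. The Gram matrix of the $Q\psi_i$ has Frobenius norm

$$N\|QLQ\|_{HS}=N\|Q(L-\widehat L)Q\|_{HS}\le N\|L-\widehat L\|_{HS}.$$

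Moreover, $\mathrm E\|L-\widehat L\|_{HS}^2=(N^{-1}\sum_i\|\psi_i\|^4-\|L\|_{HS}^2)/M$.

Taking $\psi_i=\kappa_{x_i}$ bounds the first left side by $\sum_{ij}(1-K_{ij}^2)/m$. Taking $\psi_i$ to be the part of $\kappa_{x_i}$ orthogonal to the first landmark bounds the second by $\sum_{ij}(1-K_{ij}^2)^2/(2m)$.

An entry of $K^p_m$ has variance $(1-K_{ij}^2)^2/(2m)$. An entry of $K_m^f$ has variance $[1+(1-K_{ij}^2)^2]/(2m)\ge(1-K_{ij}^2)/m$. ∎

Proposition 1 does not settle the question for learning, because the labels may depend on eigenvectors that contribute almost nothing to $\|K\|_F$.

## 3 Main Theoretical Results

Let $[z]$ denote $z$ clipped to $[-1,1]$. We consider losses $\ell(z,y)\ge0$ that are convex in $z$, are $4$-Lipschitz for $z\in[-1,1]$, and satisfy $\ell([z],y)\le\ell(z,y)$. Examples are the squared and absolute losses, and the hinge loss with labels $\pm1$. Write $\mathcal L(f)=\mathrm E\,\ell(f(x),y)$. For the squared loss, define

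$$\mathcal E^f(m)=\mathrm E\inf_{f\in\mathcal H^f_m}\mathcal L(f),\quad \mathcal E^p(m)=\mathrm E\inf_{f\in\mathcal H^p_m}\mathcal L(f),\quad \mathcal E^n(M)=\mathrm E\inf_{g\in\mathcal H^n_M}\mathcal L([g]).$$

A *Fourier rule* is a function $f_\omega(x)=\sum_{j\le m}c_j(\omega)\cos(u_j^\top x+b_j)$ with measurable real weights. The weights may depend on the entire distribution of $(x,y)$.

**Theorem 1** *There is a numerical constant $C$ such that the following holds for every $d$, every distribution, every $m\ge 1$ and every $\varepsilon\in(0,1/2]$. If a Fourier rule satisfies $\mathrm E\|f_\omega\|_P^2\le S^2$ with $S\ge1$, and $M\ge(mS/\varepsilon)^C$, then*

$$\mathrm E\inf_{g\in\mathcal H_M^n}\mathcal L([g])\le \mathrm E\,\mathcal L(f_\omega)+\varepsilon .$$

*In particular, with no further assumption,*

$$\mathcal E^n(M)\le\mathcal E^f(m)+\varepsilon\qquad\text{for all }M\ge(m/\varepsilon)^C .$$

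Here $S$ bounds the predictions, and the weights are unrestricted. The theorem also covers every procedure that selects features from a pool of $m$ random-phase candidates, including rejection schemes of the kind proposed in [23]. Since $\dim\mathcal H^n_M\le M$, standard uniform convergence shows that minimizing the clipped loss on $N$ fresh examples adds $O(\sqrt{M/N})$ to the expected risk.

The next theorem shows that the form of Theorem 1 cannot be improved in three respects.

**Theorem 2**

*(a) (No converse.) For every $m$ and $\varepsilon\in(0,1/2]$, there is a distribution with $\mathcal E^n(\lceil\log_2(4/\varepsilon)\rceil)\le\varepsilon$ and $\mathcal E^f(m)\ge\mathcal E^p(m)\ge1/3$. The lower bound also holds for clipped Fourier predictors.*

*(b) (No near-linear overhead.) There is $c>0$ such that, for every large $m$, some distribution with $d=2$ has $\mathcal E^f(m)\le1/200$ and $\mathcal E^n(M)\ge1/100$ for all $M\le cm^{3/2}/\ln m$.*

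*(c) (No extension to pairs.) For every $\varepsilon\in(0,1/2]$ there is $m=O(1/\varepsilon)$ such that, for every $M$, some distribution has $\mathcal E^p(m)\le\varepsilon$ and $\mathcal E^n(M)\ge1/4$.*

Section 4 proves Theorem 1, and Section 5 proves Theorem 2.

## 4 Analysis

We first reduce Theorem 1 to approximating the average Fourier predictor. The reduction shows that clipping is needed only to limit the damage on a small fraction of the inputs.

**Theorem 3** *Let $f_\omega$ be a Fourier rule with $\mathrm E\|f_\omega\|_P^2\le1$, and let $\bar f=\mathrm Ef_\omega$. For $\varepsilon\in(0,1/2]$ and $M\ge(m/\varepsilon)^{C'}$, with $C'$ a numerical constant, there is $g\in\mathcal H^n_M$ such that*

$$\Pr\big(|g(x)-\bar f(x)|>\varepsilon\big)\le\varepsilon .$$

*The probability is over the landmarks and an independent $x\sim P$.*

*Proof of Theorem 1.* Apply Theorem 3 to $f_\omega/S$ with accuracy $\varepsilon/(12S)$, and multiply the resulting function by $S$. This gives $g$ with $\mathrm E|[g]-[\bar f]|\le\varepsilon/4$. By the assumptions on $\ell$ and Jensen's inequality,

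$$\mathrm E\mathcal L([g])\le\mathcal L([\bar f])+\varepsilon\le\mathcal L(\bar f)+\varepsilon\le\mathrm E\mathcal L(f_\omega)+\varepsilon .$$

For the squared loss, the optimal $f_\omega$ is an orthogonal projection of $\mathrm E[y\mid x]$, so $S=1$ is admissible. ∎

Theorem 3 follows from a statement about finite point sets. Given $x_1,\dots,x_n$, we regard $e_u$ as a vector in $\mathbb C^n$, so that $K=\mathrm E_{u\sim\gamma}\,e_ue_u^*$. We write $\mathrm{dist}_\infty$ for distance in the maximum norm.

**Theorem 4 (Rigidity)** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the kernel matrix of any $x_1,\dots,x_n\in\mathbb R^d$. Let $V\subseteq\mathbb C^n$ be a subspace of dimension at most $m$, where $m\ge1$, that is closed under conjugation. If*

$$\gamma\{u:\mathrm{dist}_\infty(e_u,V)\le s\}\ge\delta>0,$$

*then*

$$\frac1n\sum_{i>(4m/\delta)^{400}}\lambda_i\le\frac{10^7s^2}{\delta}.$$

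The essential point is that the rank does not depend on the precision $s$. The hypothesis concerns only a fraction $\delta$ of the frequencies, while the conclusion requires control of frequencies as rare as $s^2$.

### 4.1 From Rigidity to Approximation

We use a standard leave-one-out argument.

**Lemma 1** *Let $\psi_0,\dots,\psi_j$ be i.i.d. vectors in a Hilbert space. Suppose that any $n$ vectors from a measurable set $\mathcal G$ have a Gram matrix with least eigenvalue at most $\mu$. Then*

$$\Pr\big(\psi_0\in\mathcal G,\ \mathrm{dist}(\psi_0,\mathrm{span}(\psi_1,\dots,\psi_j))^2>n\mu\big)\le n/(j+1).$$

*Proof.* A unit eigenvector has a coordinate of modulus at least $n^{-1/2}$. So among any $n$ vectors from $\mathcal G$, one is within $\sqrt{n\mu}$ of the span of the others. Hence fewer than $n$ of the $j+1$ vectors both lie in $\mathcal G$ and are farther than $\sqrt{n\mu}$ from the span of the rest. Exchangeability finishes the proof. ∎

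*Proof of Theorem 3.* Put $\eta=\varepsilon^3/16$ and $\delta=\eta/(2m)$.

**Step 1: the scale of the weights.** Let $B=\inf\{t\ge0:\Pr(\|c\|_\infty>t)\le2\eta\}$, and define

$$f^\circ=\mathrm E\big[f_\omega\mathbf 1\{\|c\|_\infty\le B\}\big].$$

By Cauchy–Schwarz, $\|\bar f-f^\circ\|_P^2\le2\eta$. Therefore

$$P(|\bar f-f^\circ|>\varepsilon/2)\le\varepsilon/2. \tag{1}$$

The function $f^\circ$ is a sum of $m$ functions $\mathrm E[a(u,b)\cos(u^\top x+b)]$ with $|a|\le B$. Since $\kappa(x,x')=2\mathrm E[\cos(u^\top x+b)\cos(u^\top x'+b)]$, each has kernel norm at most $B$. Thus

$$\|f^\circ\|_{\mathcal H_\kappa}\le mB. \tag{2}$$

If $B=0$, take $g=0$. Otherwise $\Pr(\|c\|_\infty\ge B)\ge2\eta$.

**Step 2: large weights force near dependence.** With probability at least $\eta$, both $\|c\|_\infty\ge B$ and $\|f_\omega\|_P\le\eta^{-1/2}$ hold. In that case some feature is within $s_0=1/(B\sqrt\eta)$ of the span of the others in $L^2(P)$. This passage from conditioning to distances is familiar from random matrix theory [15].

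Some fixed index has this property with probability at least $2\delta$. By Fubini's theorem we may fix the other features, with complex span $V$, so that

$$\Pr_{u,b}\big(\mathrm{dist}_P(\cos(u^\top x+b),V)\le s_0\big)\ge2\delta.$$

For a set of $u$ of $\gamma$-measure at least $\delta$, the successful phases have probability at least $\delta$. Two of them then satisfy $|\sin(b-b')|\ge\delta/2$, because for fixed $b$ this inequality fails with probability at most $\delta/2$. The identity

$$i\sin(b-b')\,e^{i\theta}=e^{-ib'}\cos(\theta+b)-e^{-ib}\cos(\theta+b')$$

shows that the set $A_0=\{u:\mathrm{dist}_P(e_u,V)\le s_1\}$, with $s_1=4s_0/\delta$, has $\gamma(A_0)\ge\delta$.

**Step 3: near dependence passes to the landmarks.** Let $r_u$ be $e_u$ minus its projection onto $V$, defined pointwise through a fixed orthonormal basis. Let

$$G=\{x:\mathrm E[\,|r_u(x)|^2\mid u\in A_0]\le s_1^2/\eta\}.$$

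Markov's inequality gives $P(G)\ge1-\eta$.

Set $n=\lfloor(8m/\delta)^{400}\rfloor+1$ and take any $n$ points of $G$. By Markov's inequality again, at least half of $A_0$ satisfies $\max_i|r_u(x_i)|^2\le2ns_1^2/\eta$. Theorem 4, with $\delta/2$ in place of $\delta$, bounds the least eigenvalue of their kernel matrix by $4\cdot10^7n^2s_1^2/(\delta\eta)$.

Let $Q_j$ be the projection in $\mathcal H_\kappa$ onto the orthogonal complement of $\mathcal H^n_j$. Lemma 1 gives

$$\Pr(\|Q_j\kappa_x\|>\tau)\le\eta+\frac n{j+1},\qquad \tau^2=\frac{10^9n^3}{\delta^3\eta^2B^2}. \tag{3}$$

**Step 4: the scale cancels.** With the convention $0/0=0$,

$$\|Q_jf^\circ\|^2-\|Q_{j+1}f^\circ\|^2=\frac{(Q_jf^\circ)(\hat x_{j+1})^2}{\|Q_j\kappa_{\hat x_{j+1}}\|^2}.$$

Sum over $M_0\le j<2M_0$, take expectations and use (2). For some $j$ in this range,

$$\mathrm E\,\frac{(Q_jf^\circ)(x)^2}{\|Q_j\kappa_x\|^2}\le\frac{m^2B^2}{M_0}.$$

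Let $g=f^\circ-Q_jf^\circ\in\mathcal H^n_{2M_0}$. By (3) and Markov's inequality,

$$\Pr(|g(x)-f^\circ(x)|>\eta)\le\eta+\frac n{M_0}+\frac{m^2B^2\tau^2}{M_0\eta^2}.$$

The product $B^2\tau^2$ does not depend on $B$. For $M_0=\lceil10^9n^3m^2\delta^{-3}\eta^{-5}\rceil$, which is polynomial in $m/\varepsilon$, the right side is at most $3\eta\le\varepsilon/2$. Combining this with (1) proves the theorem. ∎

### 4.2 Proof of the Rigidity Theorem

In this subsection, $\|\cdot\|$ and $\mathrm{dist}$ refer to the maximum norm, and vectors are multiplied entrywise. For subspaces $U,U'$, let $UU'$ be the span of all products. Its dimension is at most $\dim U\cdot\dim U'$. A best approximant $f'\in U$ of $f$ has $\|f'\|\le2\|f\|$. The identity $fg-f'g'=(f-f')g+f'(g-g')$ therefore gives

$$\mathrm{dist}(fg,UU')\le\mathrm{dist}(f,U)\,\|g\|+2\|f\|\,\mathrm{dist}(g,U'). \tag{4}$$

Since $\mathrm{tr}\,K=n$, we may assume $s\le1/2$. Put

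$$A=\{u:\mathrm{dist}(e_u,V)\le s\},\qquad q=4m/\delta,\qquad R^2=2\ln q\ge1.$$

The set $A$ is closed and symmetric. We first localize the data, then pass from $A$ to a ball of frequencies, and finally reach all frequencies.

**Lemma 2** *The points can be covered by at most $q$ balls of radius $R$.*

*Proof.* Take a maximal subset $Y$ with pairwise distances greater than $R$, and let $p=|Y|$. By Gershgorin's theorem, its kernel matrix satisfies $K_Y\preceq(1+p/q)I$. Let $\Pi$ be the orthogonal projection onto the restriction of $V$ to $Y$. For $u\in A$ we have $\|\Pi e_u\|_2^2\ge3p/4$. Hence

$$3\delta p/4\le\mathrm{tr}(\Pi K_Y)\le m+\delta p/4,$$

which gives $p\le2m/\delta\le q$. ∎

Partition the points according to these balls, and restrict all vectors to one part. Translating the part multiplies each $e_u$ by a scalar of modulus one, so we may assume $|x_i|\le R$. We keep the same set $A$.

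The next lemma uses Ruzsa's covering argument [18], with the Gaussian shift estimate from the proof of the dual Sudakov inequality [8].

**Lemma 3** *There is a subspace $W$ containing $\mathbf 1$, with $\dim W\le q^3$, such that $\mathrm{dist}(e_w,W)\le3s$ whenever $|w|\le R$.*

*Proof.* For $|w|\le R$, the symmetry of $A$ gives

$$\gamma(w+A)=e^{-|w|^2/2}\int_A\cosh(w^\top u)\,d\gamma(u)\ge\delta/q.$$

So a maximal family of disjoint translates $w_i+A$ with $|w_i|\le R$ has at most $q/\delta$ members. By maximality, every $w$ in the ball equals $w_i+a+a'$ for some $i$ and some $a,a'\in A$. By (4), $\mathrm{dist}(e_w,e_{w_i}V^2)\le3s$.

Let $W$ be spanned by $\mathbf 1$ and the spaces $e_{w_i}V^2$. Its dimension is at most $1+m^2q/\delta\le q^3$. ∎

Extrapolating beyond the ball is the central step. Inequalities of Turán type [13, 24] lose a factor exponential in the number of terms, which is too much here. Instead we expand $e_w$ in finite differences whose step shrinks as their order grows. We then split each difference into three factors. By (4), the approximation error in one factor is damped by the smallness of the other two.

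**Lemma 4** *For every integer $T\ge1$ and every $|w|\le TR$,*

$$\mathrm{dist}(e_w,W^3)\le18\,s\exp(71R^2T^{3/2}).$$

*Proof.* For an integer $k\ge1$, let $\Delta_k=e_{w/(Tk)}-\mathbf 1$. Then

$$\|\Delta_k\|\le R^2/k,\qquad \mathrm{dist}(\Delta_k^j,W)\le2^j\cdot3s\quad(0\le j\le k). \tag{5}$$

The second bound follows from Lemma 3, because the binomial expansion of $\Delta_k^j$ involves only frequencies of length at most $R$.

We have $e_w=(\mathbf 1+\Delta_k)^{Tk}$. Its truncations

$$S_k=\sum_{l\le k}\binom{Tk}{l}\Delta_k^l$$

converge to $e_w$, since $\|e_w-S_k\|\le\sum_{l>k}(TR^2)^l/l!$.

Substitute $\Delta_k=2\Delta_{2k}+\Delta_{2k}^2$. This writes $S_k$ as a polynomial of degree at most $2k$ in $\Delta_{2k}$. The terms omitted from $(\mathbf 1+\Delta_{2k})^{2Tk}$ have nonnegative coefficients and degree greater than $k$. Consequently

$$S_{2k}-S_k=\sum_{k<l\le2k}\beta_l\Delta_{2k}^l,\qquad0\le\beta_l\le\binom{2Tk}{l}\le(2eT)^l.$$

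Let $k(l)$ be the power of two in $[l,2l)$, and set $\beta_1=T$. Telescoping from $S_1=\mathbf 1+T\Delta_1$ gives

$$\mathrm{dist}(e_w,W^3)\le\sum_{l\ge1}(2eT)^l\,\mathrm{dist}(\Delta_{k(l)}^l,W^3). \tag{6}$$

Suppose $l\ge R^2$, and write $l=l_1+l_2+l_3$ with $0\le l_i\le\lceil l/3\rceil$. Then $l-l_i\ge2(l-1)/3$. Two applications of (4), together with (5), yield

$$\mathrm{dist}(\Delta_{k(l)}^l,W^3)\le2\sum_{i=1}^3 3s\,2^{l_i}(R^2/l)^{l-l_i}\le18s\,2^l(R^2/l)^{2(l-1)/3}.$$

For $l<R^2$, the final bound follows directly from (5), since $W\subseteq W^3$.

Now use $(l/R^2)^{2/3}\le2^l$ and put $\alpha=(16eT)^{3/2}R^2$. The sum in (6) is at most

$$18s\sum_{l\ge1}2^{-l}(\alpha/l)^{2l/3}\le18s\,e^{2\alpha/(3e)},$$

because $(\alpha/l)^l\le e^{\alpha/e}$. Finally, $2(16e)^{3/2}/(3e)<71$. ∎

The exponent $3/2$ is less than $2$, so this growth can be integrated against $\gamma$.

*Proof of Theorem 4.* For any $w$, let $T=\max(1,\lceil|w|/(41R)\rceil)$. If $T\ge2$, then

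$$|w|^2/8\ge210(T-1)^2R^2\ge71R^2T^{3/2}.$$

Using Lemma 3 when $T=1$ and Lemma 4 otherwise, we get $\mathrm{dist}(e_{w/41},W^3)\le18se^{|w|^2/8}$. Taking the 41st power and applying (4) repeatedly gives

$$\mathrm{dist}(e_w,W^{123})\le82\cdot18\,s\,e^{|w|^2/8}.$$

Write an arbitrary frequency as $u=w+a$, where $a\in A$ and $|w|=d(u,A)$ is the Euclidean distance to $A$. One more application of (4) gives

$$\mathrm{dist}(e_u,W^{123}V)\le1500\,s\,e^{d(u,A)^2/8}.$$

Maurey's inequality [9] states that $\int e^{d(u,A)^2/4}\,d\gamma(u)\le1/\gamma(A)$ for every Borel set $A$, in every dimension. Therefore

$$\mathrm E\,\mathrm{dist}(e_u,W^{123}V)^2\le10^7s^2/\delta.$$

Let $\Pi$ project onto the direct sum of these spaces over the parts from Lemma 2. Its rank is at most $q\cdot q^{369}\cdot m\le q^{400}$. Hence

$$\sum_{i>q^{400}}\lambda_i\le\mathrm{tr}\big((I-\Pi)K\big)=\mathrm E\|(I-\Pi)e_u\|_2^2\le10^7ns^2/\delta.\qquad∎$$

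## 5 Separating Examples

We now prove Theorem 2. A prediction $z$ with $zy\le0$ has squared loss at least $y^2$, whether or not it is clipped. Parts (a) and (c) use flat limits, a familiar device in kernel interpolation [5].

**Proof of (a).** Let $D\ge\max(8m,16/\varepsilon)$ be an integer. Take $x=(ta,\xi)$ and $y=a$, where $a$ is a uniform sign and $\xi$ is an independent, uniformly chosen standard basis vector of $\mathbb R^D$.

With probability $1-2^{1-M}$, two landmarks have opposite values of $a$. The difference of their kernel functions equals $e^{-1}(1-e^{-2t^2})a$ at every point whose $\xi$ differs from both of theirs. Thus $\mathcal E^n(M)\le2^{1-M}+8/D$ for every $t>0$, which is at most $\varepsilon$ for the stated $M$.

At $t=0$, the $2m$ paired features depend only on $\xi$. They form a $D\times2m$ matrix with independent rows, and each row avoids any fixed hyperplane almost surely. So almost surely, every nonzero combination vanishes at fewer than $2m$ values of $\xi$.

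Fix such frequencies. Take any sequence $t\to0$ and any weight vectors, normalized to unit length, and pass to a subsequence on which the weights converge. For all but $2m$ values of $\xi$, the sign of the prediction is eventually independent of $a$. The optimal risk, clipped or not, therefore has lower limit at least $\frac12(1-2m/D)\ge3/8$. By Fatou's lemma, its expectation is at least $1/3$ for small $t$. ∎

**Proof of (b).** Let $D=H^2$ for a large integer $H$, and let $t=e^{-D}$. Take $x=(v,ta)$, where $v$ is uniform on $[0,D]$ and $a$ is an independent uniform sign. The label will be $y=a\sin(uv+b)$ for suitable fixed $u$ and $b$.

*Fourier features.* Consider a feature $\cos(uv+u'ta+b)$ with $|u|\le1$. For each $a$, Taylor's theorem approximates it by a polynomial in $v$ of degree less than $10D$, with error at most $(D/2)^{10D}/(10D)!\le e^{-19D}$. All these features are thus within $e^{-19D}$ of one space of dimension $20D$.

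Apply Lemma 1 with $n=20D+1$ and $\mu=ne^{-38D}$. The probability that a fresh feature has $|u|\le1$ and is farther than $ne^{-19D}$ from $\mathcal H^f_m$ is $O(D/m)$. The same holds after replacing $u'$ by $-u'$.

By averaging, we can fix $(u,u',b)$ with $|u|,|u'|\in[1/2,1]$ such that both features are this close to $\mathcal H_m^f$ with probability $1-O(D/m)$. Their difference is $\pm2\sin(tu')\,y$. Hence $\mathcal E^f(m)\le O(D/m)+e^{-D}$. This is at most $1/200$ when $D$ is the largest square below a sufficiently small constant multiple of $m$.

*Landmarks.* By monotonicity, it suffices to treat $M=\lfloor10^{-3}D^{3/2}/\ln D\rfloor$. Let $z_j$ be the first coordinates of the landmarks, and divide $[0,D]$ into $H$ blocks of length $H$. With probability $1-o(1)$, the following both hold:

- The $z_j$ are positive and $D^{-3}$-separated, by a union bound.
- Every interval of length $32H$ contains at most $k=\lfloor D/(10\ln D)\rfloor$ of them, by Chernoff's bound on each block.

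Every nonzero $g\in\mathcal H^n_M$ has the form

$$g(v,a)=e^{-v^2/2}\sum_jc_je^{z_jv}\theta_j(a),\qquad|\theta_j(a)-1|\le2t^2.$$

Define $h(v)=\sum_jc_je^{z_jv}$ and $e^{\phi(v)}=\max_j|c_j|e^{z_jv}$. The function $\phi$ is convex on $\mathbb R$, with slopes in $[0,D]$. Call $v$ *split* if $g(v,1)g(v,-1)<0$. At a split point, $|h(v)|\le2t^2Me^{\phi(v)}$.

Call a block *good* if the slopes of $\phi$ on its $H$-neighborhood lie in an interval of length $30H$. The slope variations of these neighborhoods sum to at most $3D$, so at least $9/10$ of the blocks are good.

Fix a good block, and enlarge its slope interval by $H$ on both sides. Let $h_0$ consist of the at most $k$ terms of $h$ whose exponents lie in the enlarged interval. Comparing with $\phi(v\pm H)$ shows that every other term has modulus at most $e^{\phi(v)-H^2}$ on the block. On a subinterval $I$ of length $1/D$, the function $\phi$ varies by at most $1$. Hence every split point of $I$ satisfies

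$$|h_0(v)|\le\beta:=9Me^{-D}\min_Ie^\phi .$$

Suppose that this inequality holds on half of $I$. By Rolle's theorem, each of $h_0\pm\beta$ has at most $k$ zeros. The inequality then holds on an entire interval $[v_0,v_0+D^{-2}]\subseteq I$.

Let $j_*$ index a largest term at $v_0$. This term belongs to $h_0$. Let $\mathsf S$ denote translation by $D^{-3}$, and apply to $h_0$ the operator

$$\prod_{j\ne j_*}\big(\mathsf S-e^{z_jD^{-3}}\big),$$

where the product is over the terms of $h_0$. It removes every term except $j_*$, which it multiplies by a factor of modulus at least $D^{-6k}$. Its coefficients have absolute sum at most $3^k$. Evaluating at $v_0$ gives $D^{-6k}\le3^k\cdot9Me^{-D}$, which is false for large $D$.

Thus at least a fraction $0.45$ of $[0,D]$ is not split. At such a point, the loss averaged over $a$ is at least $\frac12\sin^2(uv+b)$. Moreover, $\sin^2(uv+b)<1/4$ on only a fraction $1/3+o(1)$ of $[0,D]$. Therefore

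$$\mathcal E^n(M)\ge\frac{0.45-1/3}{8}-o(1)>\frac1{100}.\qquad∎$$

**Proof of (c).** Take $x=t\bar x$ with $\bar x=(a,\xi)$. Here $a$ is uniform on $\{-1,0,1\}$, and $\xi$ is independent and uniform on the unit sphere of $\mathbb R^{M+1}$. Let $y=2a^2-1$.

For independent frequencies $u,u'$, write $u_0$ for the first coordinate of $u$. As $t\to0$,

$$(u_0^2-1)\frac{\cos(u'^\top x)-\cos(u^\top x)}{t^2}\longrightarrow\frac{u_0^2-1}2\big((u^\top\bar x)^2-(u'^\top\bar x)^2\big)$$

in mean square. The limit has mean $a^2$ over the frequencies. Its variance is bounded by a numerical constant, since $|\bar x|^2\le2$. Also $\cos(u^\top x)\to1$. Averaging over $\lfloor m/2\rfloor$ pairs of frequencies gives $\limsup_{t\to0}\mathcal E^p(m)=O(1/m)$, uniformly in $M$.

Write the landmarks as $t\bar x_j$. Up to a common positive function, which does not affect signs, $\mathcal H^n_M$ is spanned by

$$1\quad\text{and}\quad t^{-2}\big(e^{t^2\bar x^\top(\bar x_j-\bar x_1)}-1\big),\qquad j\ge2.$$

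These functions converge to affine functions of $\bar x$. The $\xi$-coordinates of the landmarks are almost surely linearly independent, so every nonzero combination of the limits vanishes only on a null set.

For each $\xi$, an affine function misclassifies at least one of $a=-1,0,1$. The compactness argument from (a) shows that the optimal risk has lower limit at least $1/3$. Fatou's lemma gives $\mathcal E^n(M)\ge1/4$ for small $t$. ∎

## 6 Conclusion and Discussion

For the Gaussian kernel, the comparison raised in [23] has a distribution-free answer. Uniform landmarks reproduce what random-phase Fourier features can fit, at polynomial cost, and no bound holds in the other direction. Sine–cosine pairs escape this ordering, because a cosine with zero phase cancels all odd-order terms exactly.

The result is structural. Our proof gives an exponent $C$ in the thousands, while the lower bound is $3/2$, and the true exponent remains open. Theorem 1 also compares clipped Nyström predictors with unclipped Fourier predictors. Clipping is standard in learning theory [19], but we do not know whether it can be removed. Finally, the proof uses Gaussian concentration of the frequencies, so it does not cover kernels with heavy-tailed spectra, such as the Matérn family [12].
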